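# Lower Bounds for Step-Size Rules in Alternating Gradient Projection for Nonconvex-Concave Minimax Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang, Zhang and Xu used backtracking to make the alternating gradient projection (AGP) method completely parameter-free. Their bounds are $O(\kappa^3\varepsilon^{-2})$ for nonconvex-strongly concave problems and $O(\varepsilon^{-4})$ for nonconvex-concave problems. We study how much a better choice of step sizes can gain when $\varepsilon$ is small. On compact sets, with nonincreasing ascent steps as they assume, every choice of step sizes and regularization parameters needs $\Omega(\kappa\varepsilon^{-2}/\log\kappa)$ and $\Omega(\varepsilon^{-3}/\log\varepsilon^{-1})$ iterations, respectively. This holds even if the choice is made with full knowledge of the objective. A completely parameter-free rule attains $O(\kappa\varepsilon^{-2})$ and $O(\varepsilon^{-3})$. With arbitrary nonnegative step sizes, unregularized AGP still needs $\Omega(\kappa^{3/4}\varepsilon^{-2})$ iterations on unconstrained problems and on sufficiently large boxes. A rule that knows the problem parameters attains this order on unconstrained problems whose dual Hessian is uniformly continuous.

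## 1 Introduction

This paper concerns the problem
$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}f(x,y),\tag{P}$$
where $\mathcal X$ and $\mathcal Y$ are closed convex sets and $f$ is smooth, concave in $y$ and possibly nonconvex in $x$. The AGP method of Xu et al. (2023) is
$$x_{k+1}=\mathcal P_{\mathcal X}\big(x_k-a_k\nabla_xf(x_k,y_k)\big),\qquad y_{k+1}=\mathcal P_{\mathcal Y}\big(y_k+b_k\nabla_yf(x_{k+1},y_k)-b_kc_ky_k\big).\tag{1}$$

Yang, Zhang and Xu (2024) choose $a_k,b_k,c_k$ by backtracking, without knowing the Lipschitz constant $L$ or the strong concavity modulus $\mu$. They prove bounds of $O(L^2\kappa^3\varepsilon^{-2})$ in the nonconvex-strongly concave (NC-SC) setting, where $\kappa=L/\mu$, and $O(\log^2(L)L^4\varepsilon^{-4})$ in the nonconvex-concave (NC-C) setting. Both theorems assume that $b_k$ never increases. With prior information, their restarted variant reduces $\kappa^3$ to $\kappa^2$.

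For general first-order methods the optimal orders are $\sqrt\kappa\,\varepsilon^{-2}$ and $\varepsilon^{-5/2}$ (S. Zhang et al., 2021; Pan et al., 2026; M. Zhang et al., 2026). Ke et al. (2026) obtain the latter with a parameter-free multi-loop method. These algorithms add momentum or proximal centers to (1). Other work keeps the plain iteration and improves its line search (Ma et al., 2026). We ask how far this second approach can go.

Earlier lower bounds specific to (1) and its simultaneous version prescribe the form of the step sizes. For constant steps, Mahdavinia et al. (2022) prove an $\Omega(\kappa\varepsilon^{-2})$ bound, and H. Li et al. (2022) show that a step-size ratio of order $\kappa$ is necessary and sufficient for local convergence. J. Li et al. (2026) prove that $\varepsilon^{-4}$ is tight when $c_k$ is a constant of order $\varepsilon$ and $a_k$ has order $c_k^2$. These results do not constrain a line search.

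### 1.1 Contributions

A *trajectory* is any sequence generated by (1) with $a_k,b_k,c_k\ge0$. Each of our lower bounds uses one objective that is hard for all trajectories under consideration. The rule that selects the steps may therefore be adaptive or random, and may make any number of trial evaluations.

| Problems | Step sizes | Earlier bound for AGP | Lower bound | Upper bound |
|---|---|---|---|---|
| NC-SC, compact | $b_k$ nonincreasing | $\kappa^3\varepsilon^{-2}$ (PF), $\kappa^2\varepsilon^{-2}$ | $\kappa\varepsilon^{-2}/\log\kappa$ | $\kappa\varepsilon^{-2}$ (PF) |
| NC-C, compact | $b_k$ nonincreasing | $\varepsilon^{-4}$ (PF) | $\varepsilon^{-3}/\log\varepsilon^{-1}$ | $\varepsilon^{-3}$ (PF) |
| NC-SC, unconstrained, $\nabla^2_{yy}f$ uniformly continuous | arbitrary, $c_k=0$ | $\kappa^2\varepsilon^{-2}$ | $\kappa^{3/4}\varepsilon^{-2}$ | $\kappa^{3/4}\varepsilon^{-2}$ |

*Table 1. Leading terms for small $\varepsilon$ under Assumption 1 below. The last two columns are proved here. PF means completely parameter-free.*

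The first two rows (Theorems 1 and 2) determine, up to one logarithm, the best rates available in the framework of Yang, Zhang and Xu. The last row (Theorems 3 and 4) shows that no line search gives AGP the optimal diameter-free order $\sqrt\kappa\,\varepsilon^{-2}$. For that row we also find the exact order when the ascent steps are capped at $B/L$, namely $\kappa\varepsilon^{-2}/\sqrt{\min\{B,\sqrt\kappa\}}$.

Several ingredients are borrowed. Chain constructions go back to Carmon et al. (2020), and M. Zhang et al. (2026) also combine a chain with two norm constraints. Quadratics that are concave in $x$ appear in the constant-step bounds above. Chebyshev step sizes are due to Young (1953), and Shugart and Altschuler (2025) use signed versions in minimax problems. The potential in Lemma 5 is related to the merit function of Ma et al. (2026). The one in Lemma 8 adapts the classical modified energy of the leapfrog scheme.

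### 1.2 Organization

Section 2 treats nonincreasing ascent steps, Section 3 treats arbitrary steps, and Section 4 concludes.

**Notation.** Norms are Euclidean, and $\|v\|_M^2=\langle v,Mv\rangle$. We write $z=(x,y)$ and $\Phi(x)=\max_{y\in\mathcal Y}f(x,y)$. The letter $C$ and the symbols $O,\Omega$ stand for absolute constants.

**Assumption 1.** On $\mathcal X\times\mathcal Y$, each of $\nabla_xf$ and $\nabla_yf$ is $L$-Lipschitz in $x$ and in $y$ separately. For every $x\in\mathcal X$, the function $f(x,\cdot)$ is $\mu$-strongly concave with $L$-Lipschitz gradient on the whole space, where $0\le\mu\le L$.

**Definition 1.** A point is $\varepsilon$-stationary if $\|\nabla G(x,y)\|\le\varepsilon$, where
$$\nabla G(x,y)=L\Big(x-\mathcal P_{\mathcal X}\big(x-\tfrac1L\nabla_xf\big),\;y-\mathcal P_{\mathcal Y}\big(y+\tfrac1L\nabla_yf\big)\Big).$$

Yang, Zhang and Xu use $1/a_k$ and $1/b_k$ in place of $L$. It is standard that the norm of each block is nondecreasing in this parameter, and is at most the distance from $0$ to $\nabla_xf+N_{\mathcal X}(x)$ or $-\nabla_yf+N_{\mathcal Y}(y)$, where $N$ denotes the normal cone. Our lower bounds therefore hold for all parameters at least $L$. Our upper bounds control the normal-cone distances, so they hold for all parameters.

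## 2 Nonincreasing ascent steps in the nonconvex-(strongly) concave setting

In this section $\mathcal X$ and $\mathcal Y$ are compact, $\|y\|\le D$ on $\mathcal Y$, and $\max f-\min f\le\Delta_f$ on $\mathcal X\times\mathcal Y$. The following is Assumption 2 of Yang, Zhang and Xu, with $b_k=1/\gamma_k$.

**Assumption 2.** The sequence $\{b_k\}$ is nonincreasing.

### 2.1 A hard instance

Let $\tau(t)=(1-e^{-t})/80$, and fix $C^\infty$ functions with these properties:

- $\varphi$ is nondecreasing, equals $0$ on $(-\infty,0.8]$ and $1$ on $[0.9,\infty)$, and $\varphi'\le20$.
- $\vartheta$ is supported in $[-\frac12,\frac12]$, with $0\le\vartheta\le\frac1{80}$ and $|\vartheta'|\le1=\vartheta'(0)$.
- $\chi$ is nondecreasing and equals $0$ on $(-\infty,\frac14]$ and $1$ on $[\frac12,\infty)$.
- $\sigma(t)=t$ for $t\le1$, and $\sigma$ is constant on $[2,\infty)$.

Let $\rho$ exceed a large absolute constant, and let $T\ge\rho^2$ be an integer. The variables are $x=(p,\xi)$ and $y=(w,\eta)$, where $p=(p_0,\dots,p_T)$ and $\xi,\eta$ are indexed by $2,\dots,T$. Set
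$$\mathcal X=[0,1]^{T+1}\times\{\xi\ge0:\|\xi\|\le\rho\},\qquad \mathcal Y=[0,1]\times\{\eta\ge0:\|\eta\|\le4\rho^2\},$$
$$q(p)=\sum_{i=1}^T\varphi(p_{i-1})\vartheta(p_i),\qquad E_i(p)=\varphi(p_{i-2})(1-\varphi(p_i)),\qquad\psi(\xi,\eta)=\frac{\|\xi\|^2}2-\frac{\langle\xi,\eta\rangle}\rho,$$
$$\begin{aligned}f={}&-p_0-p_0^2-(2-p_0)(2w-1)^2-\sum_{i=1}^T\varphi(p_{i-1})p_i\\&+\chi(\|\xi\|/\rho)\,\sigma(q(p))-\sum_{i=2}^TE_i(p)\tau(\xi_i)-\psi(\xi,\eta)-\frac{\|\eta\|^2}{256\rho^2}.\end{aligned}$$

The method must raise the coordinates of $p$ one after another. Each of them excites a new coordinate of $\xi$, which then grows, and a large $\xi$ blocks the chain. To remove the block, $\eta$ must travel far. The variable $w$ forces it to do so in short steps.

#### 2.1.1 Complexity analysis

**Lemma 1.** For an absolute constant $\ell\ge1$, the function $f$ satisfies Assumption 1 with $L=\ell$ and $\mu=1/(128\rho^2)$. One may take $D=5\rho^2$ and $\Delta_f=\ell T$.

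*Proof.* In each sum, a variable occurs in a bounded number of terms, and these have bounded second derivatives. Each term $q_i$ of $q$ is nonnegative on $\mathbb R^2$ with bounded Hessian, so $\|\nabla q_i\|^2=O(q_i)$. Hence $\|\nabla q\|^2=O(q)$, which is $O(1)$ wherever $q\le2$. Thus $\sigma(q(p))$ and $\chi(\|\xi\|/\rho)$ have bounded values, gradients and Hessians, and so does their product. In $y$, the function is quadratic with curvatures $-8(2-p_0)$ and $-1/(128\rho^2)$. Finally, $|f|=O(T+\rho^2)$. ∎

Consider a trajectory from the origin that satisfies Assumption 2. We write its iteration index as a superscript. Let $t_j$ be the first $k$ with $p_j^k>0.8$, or $\infty$ if there is none, and put $t_{-1}=0$. *Stage $j$* consists of the indices $t_{j-1}\le k<t_j$.

**Lemma 2.**

(a) During stage $j\le T$, we have $p_i=1$ for $i\le j-2$, $p_{j-1}>0.8$ if $j\ge1$, and $p_i=0$ for $i>j$. The stage starts with $p_j=0$.

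(b) The steps $a_k$ of a completed stage $j\ge1$ sum to more than $0.4$.

(c) $b_k<1/8$ for all $k\ge t_0$.

*Proof.* At a point of the form (a) with $p_j\le0.8$, we have $q\le1/80$. So $s_i=-\partial f/\partial p_i$ equals
$$s_i=r_i+\varphi'(p_i)\big[p_{i+1}-\chi\,\vartheta(p_{i+1})-\varphi(p_{i-2})\tau(\xi_i)+(1-\varphi(p_{i+2}))\tau(\xi_{i+2})\big],$$
where $\chi=\chi(\|\xi\|/\rho)$, terms with indices out of range are dropped, and
$$r_0=1+2p_0-(2w-1)^2,\qquad r_i=\varphi(p_{i-1})\big(1-\chi\,\vartheta'(p_i)\big)\quad(i\ge1).$$
The second term of $s_i$ is at least $-1/2$, and it vanishes when $p_i\le0.8$. Therefore
$$s_i\ge\tfrac12\ \ (i<j),\qquad s_j=r_j\ge0,\qquad s_i=0\ \ (i>j).\tag{2}$$
So the form (a) persists throughout the stage. For $j\ge1$ we have $s_j\le2$, which gives (b). During a completed stage, $p_{j-1}$ then gains $0.2$ or is clipped, so it ends at $1$. This proves (a) by induction.

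Suppose $p_0=0$, $w\in\{0,1\}$ and $b_k\ge1/8$. Then $s_0=0$ and $\partial f/\partial w=8(1-2w)$. The iteration keeps $p_0=0$ and sends $w$ to $1-w$, whatever $c_k\ge0$ is. Hence, if $t_0$ is finite, some $k<t_0$ has $b_k<1/8$. Assumption 2 gives (c). ∎

In stage $j$, only $E_{j-1},E_j,E_{j+1}$ can be nonzero, and $E_j=1$ if $j\ge2$. Since $\rho$ is large, for $k<t_T$ we have
$$-\nabla_\xi f=\xi-\eta/\rho+e,\qquad e_i=E_i\tau'(\xi_i)-\nu\xi_i,\qquad 0\le\nu\le\tfrac1{20},\qquad\|e\|\le1,\tag{3}$$
where $\nu=q\,\chi'(\|\xi\|/\rho)/(\rho\|\xi\|)=O(\rho^{-2})$.

**Lemma 3.** For $k<t_T$, let $r$ be the norm of the gap in Definition 1 with $L$ replaced by $1$. Then $r\ge1/20$.

*Proof.* First let $\|\xi\|\le\rho/4$, so that $\chi=0$. In stage $0$, a unit step moves $w$ by at least $3/4$ if $|2w-1|\ge1/2$. Otherwise $s_0\ge3/4$, and it moves $p_0$ by at least $0.2$. In stage $j\ge1$, by (2), it moves $p_{j-1}$ by at least $0.1$ if $p_{j-1}\le0.9$. Otherwise $s_j=1$, and it moves $p_j$ by at least $0.2$.

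Now let $\|\xi\|>\rho/4$. If $v^+$ is the projection of $v-g$ onto a convex set containing $v'$, the optimality condition of the projection gives
$$\langle g,v-v'\rangle\le\|v-v^+\|\,(\|g\|+\|v-v'\|).$$
Apply this to $\eta$ with $\eta'=4\rho^2\xi/\|\xi\|$, and to $\xi$ with $\xi'=0$:
$$4\rho\|\xi\|-\frac{\langle\xi,\eta\rangle}\rho-\frac{\rho^2}4\le r(8\rho^2+2),\qquad\frac{\langle\xi,\eta\rangle}\rho-\|\xi\|^2-\rho\le r(6\rho+1).$$
Since $4\rho\|\xi\|-\|\xi\|^2\ge3\rho^2/4$, adding gives $\rho^2/2-\rho\le r(8\rho^2+6\rho+3)$. The claim follows for large $\rho$. ∎

The next lemma uses the convexity of $\psi$ in $\xi$, which prevents a descent step of any length from reducing $\psi$ by much.

**Lemma 4.** Let $J$ be the least integer with $(41/40)^{J-1}>320\rho$. If $2\le i\le T-J$ and $t_{i+J}<\infty$, then $t_{i+J}-t_{i-2}>\rho^2/8$.

*Proof.* Suppose not, and consider $t_{i-2}\le k<t_{i+J}$. The projections for $\xi$ and $\eta$ take the positive part and then multiply it by a factor in $(0,1]$.

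Put $d=\xi^{k+1}-\xi^k$. The projection gives $\langle-\nabla_\xi f,d\rangle\ge0$, so (3) yields
$$\psi(\xi^{k+1},\eta^k)-\psi(\xi^k,\eta^k)=\langle\xi^k-\eta^k/\rho,d\rangle+\tfrac12\|d\|^2\ge-\|d\|+\tfrac12\|d\|^2\ge-\tfrac12.$$
For every $c_k\ge0$, Lemma 2(c) gives the coordinatewise bound
$$\eta^{k+1}\le\eta^k+\xi^{k+1}/(8\rho).\tag{4}$$
Writing $\psi_k=\psi(\xi^k,\eta^k)$, we obtain
$$\psi_{k+1}\ge\psi(\xi^{k+1},\eta^k)-\tfrac18\ge\psi_k-1.\tag{5}$$

Suppose $\psi_k>\rho^2/4$ for some $k\in[t_{i-2},t_{i+J-1}]$. By (5), $\psi\ge\rho^2/8$ throughout stage $i+J$. There $\|\xi\|\ge\rho/2$ and $\chi=1$. Since $\vartheta'(0)=1$, the coordinate $p_{i+J}$ never leaves $0$, which contradicts $t_{i+J}<\infty$. Hence $\psi_k\le\rho^2/4$ on $[t_{i-2},t_{i+J-1}]$.

For $t_{i-2}\le k<t_{i+J-1}$, let $\theta$ be the factor in the projection that produces $\xi^{k+1}$. If $\theta<1$, then $\|\xi^{k+1}\|=\rho$, and (3) and (5) give
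$$\frac{\rho^2}\theta=\langle\xi^{k+1},\xi^k-a_k\nabla_\xi f\rangle\le\rho^2+a_k\Big(\psi(\xi^{k+1},\eta^k)+\frac{\rho^2}2+\rho\Big)\le\rho^2(1+0.8a_k).$$
So $\theta\ge1/(1+0.8a_k)$ in all cases.

Because $E_i=0$ before $t_{i-2}$, we have $\xi_i=\eta_i=0$ at time $t_{i-2}$. If $\xi_i$ has been nondecreasing up to time $k$, then (4), summed over at most $\rho^2/8$ steps, gives $\eta_i^k/\rho\le\xi_i^k/64$. By (3),
$$\xi_i^{k+1}\ge\frac{\xi_i^k+a_k\big(0.9\xi_i^k+E_i\tau'(\xi_i^k)\big)}{1+0.8a_k}\ge\xi_i^k+\frac{a_k}{1+a_k}\big(0.1\xi_i^k+E_i\tau'(\xi_i^k)\big).$$
By induction this holds for all $k<t_{i+J-1}$ in the window.

By Lemma 2(b), the numbers $a_k/(1+a_k)$ sum to more than $1/4$ in each stage. In stage $i$ the last bracket is at least $1/80$, so $\xi_i\ge1/320$ at time $t_i$. Each of the next $J-1$ stages multiplies $\xi_i$ by at least $41/40$. This gives $\xi_i>\rho$, which is impossible. ∎

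**Theorem 1.** Let $L,D,\Delta_f,\varepsilon>0$, $0\le\mu\le L$ and $K=\min\{L/\mu,\,LD/\varepsilon\}$. Suppose $C\le K\le L\Delta_f/\varepsilon^2$. There is a problem on compact sets with these parameters, satisfying Assumption 1, on which every trajectory from the origin that satisfies Assumption 2 needs
$$\Omega\Big(\frac K{\log K}\cdot\frac{L\Delta_f}{\varepsilon^2}\Big)$$
iterations to reach an $\varepsilon$-stationary point.

*Proof.* Take $\rho^2=K/(3200\ell^2)$ and $T=\lfloor L\Delta_f/(1600\ell^2\varepsilon^2)\rfloor\ge\rho^2$. With $s=40\ell\varepsilon/L$, dilate both sets by $s$ and use the objective $(Ls^2/\ell)f(z/s)$. By Lemma 1, this problem has the required parameters. Scaling maps trajectories to trajectories and preserves Assumption 2. Gradients are multiplied by $40\varepsilon$, so Lemma 3 gives $\|\nabla G\|\ge2\varepsilon$ before time $t_T$. By Lemma 4, $t_T\ge\lfloor T/(J+2)\rfloor\rho^2/8$, and $J=O(\log K)$. ∎

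**Remark 1.** For $\mu=0$ the bound is $\Omega\big(L^2D\Delta_f\varepsilon^{-3}/\log(LD/\varepsilon)\big)$. For $\mu\ge\varepsilon/D$ it is $\Omega(\kappa L\Delta_f\varepsilon^{-2}/\log\kappa)$. No monotonicity of $a_k$ or $c_k$ is required.

### 2.2 A completely parameter-free algorithm

The algorithm keeps an estimate $l$ of $L$ and an estimate $\hat K$ of $K$. For the current regularization parameter $c$, let $F=f-\frac c2\|y\|^2$ and
$$u_k=x_{k+1}-x_k,\quad v_k=y_{k+1}-y_k,\quad g_k=\nabla_xF(z_k),\quad h_k=\nabla_yF(x_{k+1},y_k),\quad d_k=h_k-\nabla_yF(z_{k+1}).$$
It uses three tests. The first applies to all $z,z'\in\{x_k,x_{k+1}\}\times\{y_k,y_{k+1}\}$ that share their $x$ or their $y$:
$$\|\nabla F(z')-\nabla F(z)\|\le l\|z'-z\|,\qquad|F(z')-F(z)-\langle\nabla F(z),z'-z\rangle|\le\tfrac l2\|z'-z\|^2,\tag{T1}$$
$$F(z_{k+1})-F(x_{k+1},y_k)\ge\langle\nabla_yF(z_{k+1}),v_k\rangle+\tfrac1{2l}\|d_k\|^2,\tag{T2}$$
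$$F(x_k,y_{k+1})-F(z_k)\le\langle\nabla_yF(z_k),v_k\rangle-\tfrac l{2\hat K}\|v_k\|^2.\tag{T3}$$

> **Algorithm 1.**
>
> **Step 1.** Input $z_0$ and $l_0>0$. Set $l=l_0$, $\hat K=2$ and $k=0$.
>
> **Step 2.** Set $\beta=100\hat Kl$. Set $c=0$ (option I) or $c=l/\hat K$ (option II). Apply (1) with $(a_k,b_k,c_k)=(1/\beta,1/l,c)$. Put $r_k=(\beta+l)\|u_k\|+3l\|v_k\|$.
>
> **Step 3.** If (T1) or (T2) fails, double $l$. Otherwise, if (T3) fails or $r_k<c\|y_{k+1}\|$, double $\hat K$. Increase $k$ and go to Step 2.

No step is rejected. Each iteration evaluates $f$ and $\nabla f$ at three new points, and Assumption 2 holds.

#### 2.2.1 Complexity analysis

Put $n_{k+1}=lv_k-d_k$. The two projections give
$$-g_k-\beta u_k\in N_{\mathcal X}(x_{k+1}),\qquad\nabla_yF(z_{k+1})-n_{k+1}\in N_{\mathcal Y}(y_{k+1}).\tag{6}$$
Whenever (T1) holds, it follows that
$$\|g_{k+1}-g_k\|\le l(\|u_k\|+\|v_k\|),\qquad\|n_{k+1}\|\le2l\|v_k\|,\qquad\|\nabla G(z_{k+1})\|\le r_k+c\|y_{k+1}\|.\tag{7}$$

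A *phase* is a maximal run of iterations with the same $(l,\hat K)$. An iteration is *interior* if it is neither first nor last in its phase. All tests hold at an interior iteration.

**Lemma 5.** Let $W_k=\frac1{2l}\|n_k\|^2+\frac\beta2\|u_k\|^2$ and $V_k=F(z_k)+24\hat KW_k+\frac1l\|n_k\|^2$. At every interior iteration,
$$V_k-V_{k+1}\ge W_k+l\|v_k\|^2\ge\frac{r_k^2}{3\beta}.$$

*Proof.* The projection gives $\langle h_k,v_k\rangle\ge l\|v_k\|^2$. With (T2),
$$F(z_{k+1})-F(x_{k+1},y_k)\ge\tfrac l2\|v_k\|^2+\tfrac1{2l}\|n_{k+1}\|^2.\tag{8}$$
By (6) for the previous iteration, $\langle\nabla_yF(z_k),v_k\rangle\le\langle n_k,v_k\rangle$. With (T3),
$$F(x_k,y_{k+1})-F(z_k)\le\tfrac1{2l}\|n_k\|^2+\big(\tfrac l2-\tfrac l{2\hat K}\big)\|v_k\|^2.\tag{9}$$
Subtract (9) from (8). The left side can be regrouped as
$$[F(z_{k+1})-F(x_k,y_{k+1})]-[F(x_{k+1},y_k)-F(z_k)],$$
and (T1) bounds this by $\langle g_{k+1}-g_k,u_k\rangle+l\|u_k\|^2$. Nonexpansiveness gives $\|u_{k+1}\|\le\|u_k-(g_{k+1}-g_k)/\beta\|$. Squaring and using (7),
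$$\langle g_{k+1}-g_k,u_k\rangle\le\tfrac\beta2\big(\|u_k\|^2-\|u_{k+1}\|^2\big)+\tfrac{l^2}\beta\big(\|u_k\|^2+\|v_k\|^2\big).$$
Together these give
$$W_{k+1}-W_k\le2l\|u_k\|^2-\tfrac l{4\hat K}\|v_k\|^2.\tag{10}$$

Next, (T1), (7) and $\langle g_k,u_k\rangle\le-\beta\|u_k\|^2$ give
$$F(z_{k+1})-F(x_k,y_{k+1})\le-(\beta-2l)\|u_k\|^2+\tfrac l2\|v_k\|^2.$$
Add (9) and $24\hat K$ times (10), and use $\|n_{k+1}\|^2\le4l^2\|v_k\|^2$:
$$V_{k+1}-V_k\le-(\beta-2l-48\hat Kl)\|u_k\|^2-l\|v_k\|^2-\tfrac1{2l}\|n_k\|^2.$$
This implies the first inequality. The second follows from the Cauchy–Schwarz inequality and $2(\beta+l)^2/\beta+9l\le3\beta$. ∎

**Theorem 2.** Suppose Assumption 1 holds on compact sets and $l_0\le L$. For option I, assume $\mu>0$ and put $K=\kappa$. For option II, assume $\varepsilon\le LD$ and put $K=LD/\varepsilon$. Let $R$ be the diameter of $\mathcal X\times\mathcal Y$ and $\Lambda=\log(2+KL/l_0+KLR^2/\Delta_f)$. Algorithm 1 reaches an $\varepsilon$-stationary point within
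$$O\Big(\frac{\kappa L\Delta_f}{\varepsilon^2}+\kappa\Lambda^2\Big)\quad\text{(option I)},\qquad O\Big(\frac{L^2D\Delta_f}{\varepsilon^3}+K^2\Lambda+K\Lambda^2\Big)\quad\text{(option II)}$$
iterations.

*Proof.* Consider the iterations before the one that first produces an $\varepsilon$-stationary point. Since $c\le l/2$, (T1) and (T2) hold once $l\ge3L$, (T2) being the standard inequality for smooth concave functions. So $l\le6L$.

In option I, $\hat K$ doubles only if $l/\hat K>\mu$. In option II, (T3) always holds, and by (7) a doubling requires $2cD>\varepsilon$. In both cases $\hat K\le24K$, so there are $O(\Lambda)$ phases.

Fix a phase and let $\bar F=\max F$. We have $V_k-\bar F\le25\hat KW_k$, so Lemma 5 gives
$$V_{k+1}-\bar F\le\Big(1-\frac1{25\hat K}\Big)(V_k-\bar F)$$
at interior iterations. Since $W_k\le\beta R^2$, we have $V_k\le\bar F+\Delta_f$ after $O(K\Lambda)$ of them.

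An interior iteration has $r_k\ge c\|y_{k+1}\|$, hence $r_k>\varepsilon/2$ by (7). It therefore lowers $V$ by at least $\varepsilon^2/(12\beta)$. Because $V_k\ge\min F$, at most $12\beta(2\Delta_f+cD^2/2)/\varepsilon^2$ further interior iterations occur.

The value of $\beta$ doubles between phases, so its values sum to $O(KL)$. In option II, the values $\beta c=100l^2$ sum to $O(L^2\Lambda)$. Summing over the phases proves both bounds. ∎

**Remark 2.** Any secant slope of a partial gradient in one variable is at most $L$ and, if positive, can serve as $l_0$. For arbitrary $l_0$, replace $L$ by $\max\{L,l_0\}$. Option II takes $a_k$ of order $c_k$ rather than $c_k^2$, so the $\varepsilon^{-4}$ lower bound of J. Li et al. (2026) does not apply to it.

## 3 Arbitrary step sizes in the nonconvex-strongly concave setting

We now drop Assumption 2 and take $c_k=0$. As in Appendix A of Yang, Zhang and Xu, the initial point is measured by
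$$2\Phi(x_0)-f(x_0,y_0)-\inf\Phi\le\Delta.\tag{11}$$
We allow a cap $b_k\le B/L$ with $B\in[1,\infty]$, and write $\bar B=\min\{B,\sqrt\kappa\}$. In the proofs we normalize $L=1$, so that $\mu=1/\kappa$.

### 3.1 A hard instance

We use the chain $F_T:\mathbb R^T\to\mathbb R$ of Carmon et al. (2020), with the constants of Arjevani et al. (2023, Lemma 2). Its rescaling $U(p)=152F_T(p/152)$ has the following properties:

- $\nabla U$ is $1$-Lipschitz, $\|\nabla U\|_\infty\le23$, and $U(0)-\inf U\le1824T$.
- If $|p_i|\le76$ for all $i>j$, then $\partial_iU(p)=0$ for all $i>j+1$.
- If $|p_T|<152$, then some $i$ has $|p_i|\le152$ and $|\partial_iU(p)|>1$.

Let $\kappa\ge1600$, $\bar N=\lceil\kappa T\rceil$ and $I=[4\mu,1]$. Let $S$ consist of $8\bar N^3+1$ equally spaced points of $I$, including its endpoints. Put $\lambda_1(s)=\mu(1+s)$ and $\lambda_2(s)=s/2$. With $x=(p,\xi)$ and $y=\eta$, define
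$$f=U(p)+\sum_{i=1}^2\sum_{s\in S}\Big(-\tfrac12\xi_{i,s}^2+\sqrt s\,\xi_{i,s}\eta_{i,s}-\tfrac12\lambda_i(s)\eta_{i,s}^2\Big).$$
Coordinates of $x$ lie in $[-R,R]$ and those of $y$ in $[-2\kappa R,2\kappa R]$, where $R=\infty$ is allowed.

Assumption 1 holds, and $2\le s/\lambda_i(s)\le\kappa$. The best responses $\sqrt s\,\xi/\lambda$ are feasible, so
$$\Phi=U(p)+\tfrac12\sum_{i,s}\big(s/\lambda_i(s)-1\big)\xi_{i,s}^2.$$
Start from $p=0$, $\eta=0$ and $\xi_{i,s}=\rho:=\sqrt{\mu/(2|S|)}$. Then (11) holds with $\Delta=1825T$.

As long as a pair $(\xi_{i,s},\eta_{i,s})$ has not been clipped, it equals $\rho(P_k(s),Z_k(s)/\sqrt s)$, where $P_0=1$, $Z_0=0$ and
$$P_{k+1}=P_k+a_k(P_k-Z_k),\qquad Z_{k+1}=(1-b_k\lambda_i(s))Z_k+b_ksP_{k+1}.\tag{12}$$
These are polynomials of degree at most $k$. We write $P_k^{(i)}$ to indicate the family, and put $A=\sum_{k<N}\log(1+a_k)$.

#### 3.1.1 Complexity analysis

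The chain forces $A$ to be large. The first family then requires many long ascent steps, and the second family limits their number.

We use two classical inequalities for a polynomial $P$ of degree at most $N$ with $|P|\le1$ on $[-1,1]$ (Borwein and Erdélyi, 1995). Markov's inequality gives $|P'|\le N^2$ on $[-1,1]$. Chebyshev's growth inequality gives $|P(\pm\cosh t)|\le e^{Nt}$ for $t\ge0$.

**Lemma 6.** There is a finite $R_0=R_0(\kappa,T)$ with the following property. Let $R\ge R_0$ and $N\le\bar N$. Suppose $z_N$ is $1$-stationary, or $R=\infty$ and $\|\nabla\Phi(x_N)\|\le1$. Then $A\ge T$, and $|P_N^{(i)}|\le\bar N^4$ on $I$ for $i=1,2$.

*Proof.* If $R\ge154$, the third property of $U$ gives $|p_T|\ge152$ at time $N$. Let $t_j$ be the first time that $|p_j|>76$, and put $t_0=0$. By the second property and induction, the $t_j$ increase and $p_j=0$ at time $t_{j-1}$. Hence the $a_k$ with $t_{j-1}\le k<t_j$ sum to more than $76/23>e-1$. Each such interval contributes at least $1$ to $A$, so $A\ge T$.

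Consider one pair $(\xi,\eta)$ at a $1$-stationary point. The derivative $\partial_\eta f$ points toward the best response, which is at distance at least $\kappa R$ from the boundary. So $|\sqrt s\,\xi-\lambda\eta|\le1$, and $\partial_\xi f$ is within $\kappa$ of $(s/\lambda-1)\xi$. If $|\xi|>2\kappa$, a unit step would move $\xi$ by more than $1$. Therefore $|\xi|\le2\kappa$ and $|\eta|\le3\kappa^2$. Under the alternative hypothesis, $|\xi|\le1$ and nothing is clipped.

We next show that most pairs are never clipped when $R$ is finite. Let $2d\le1$ be the smallest distance between two values $\lambda_i(s)$ of one family. Discard a pair if $|1/b_k-\lambda|<d$ for some $k<N$ with $b_k>0$. This removes at most $N$ pairs from each family. The others satisfy $|1-b_k\lambda|\ge db_k$, and hence also $|1-b_k\lambda|\ge d/2$.

Suppose both coordinates of such a pair have modulus at most $r<R$ at time $k+1$. Then iteration $k$ did not clip them, so
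$$\eta^k=\frac{\eta^{k+1}-b_k\sqrt s\,\xi^{k+1}}{1-b_k\lambda},\qquad\xi^k=\frac{\xi^{k+1}+a_k\sqrt s\,\eta^k}{1+a_k}.$$
Both have modulus at most $3r/d$. With $R_0=4\kappa^2(3/d)^{\bar N}$, backward induction shows that the pair was never clipped.

Thus $|P_N^{(i)}|\le2\kappa/\rho$ at all but $N$ points of $S$. Every point of $I$ lies within $(N+1)|I|/(8\bar N^3)$ of a remaining point. Markov's inequality gives
$$\max_I|P_N^{(i)}|\le2\kappa/\rho+\tfrac12\max_I|P_N^{(i)}|.$$
Finally, $4\kappa/\rho\le17\bar N^3\le\bar N^4$. ∎

**Lemma 7.** Let $\delta=40\sqrt\mu\le1$, $N\ge1$ and $\Lambda\ge\log(3N/\delta)$. If $b_k\le B$ for $k<N$ and $|P_N^{(i)}|\le e^\Lambda$ on $I$ for $i=1,2$, then
$$A\le3\Lambda+7200\,\mu\sqrt{\bar B}\,N.$$

*Proof.* Put $W=\max\{1,\ \max_{k<N}a_k\prod_{j<k}(1+3\delta b_j)\}$.

*First family.* For complex $|s|\le2$ we have $|\lambda_1(s)|\le\delta$. By (12), the quantity $m_k=\max\{|P_k|,\delta|Z_k|\}$ satisfies
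$$m_{k+1}\le(1+2a_k/\delta)(1+3\delta b_k)m_k,\qquad|P_{k+1}-P_k|\le2a_km_k/\delta.$$
Since $1+2a/\delta\le(1+a)^{2/\delta}$, we obtain
$$|P_N^{(1)}(s)|\le(3N/\delta)e^{2A/\delta}W\le e^{\Lambda+2A/\delta}W.$$

The map $s(\zeta)=\frac{1+4\mu}2-\frac{1-4\mu}4(\zeta+\zeta^{-1})$ sends $|\zeta|=1$ onto $I$ and $|\zeta|=3$ into $|s|\le2$. It vanishes at $\zeta=e^t$, where $\cosh t=\frac{1+4\mu}{1-4\mu}$ and so $t\le5\sqrt\mu$. Also $P_N^{(1)}(0)=e^A$. Hadamard's three-circles theorem, applied to $P_N^{(1)}(s(\zeta))$, gives
$$A\le\Lambda+5\sqrt\mu\,\big(\Lambda+2A/\delta+\log W\big).\tag{13}$$

*Second family.* If $B\ge1/(6\delta)$, set $\nu=3\delta$ and $\theta=1$. Otherwise set $\nu=1/B$ and $\theta=6\delta B$. In both cases
$$\nu\ge3\delta,\qquad\theta\le1,\qquad1+3\delta b_j\le(1+\nu b_j)^\theta,\qquad\theta\sqrt\nu\le240\sqrt{\mu\bar B}.$$
In the second case, the third inequality uses $\log(1+t)\ge t/2$ on $[0,1]$.

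At $s=-2\nu$ we have $\lambda_2=-\nu$. Induction in (12) shows that $P_k\ge1$ is nondecreasing and that $1-Z_k\ge\prod_{j<k}(1+\nu b_j)$. Moreover $-2\nu=s(e^t)$ with $\cosh t\le1+4.5\nu$, so $t\le3\sqrt\nu$. The growth inequality gives, for every $k<N$,
$$a_k\prod_{j<k}(1+\nu b_j)\le P_N^{(2)}(-2\nu)\le e^{\Lambda+3N\sqrt\nu}.$$
Raise this to the power $\theta$ and use $a_k^{1-\theta}\le1+a_k\le e^A$. This gives
$$\log W\le A+\Lambda+720N\sqrt{\mu\bar B}.$$
Substitute this into (13). Since $10\sqrt\mu/\delta=1/4$ and $5\sqrt\mu\le1/8$, the claim follows. ∎

**Theorem 3.** Let $\kappa\ge1600$ and $L\Delta/\varepsilon^2\ge C\log\kappa$. There are an objective and an initial point satisfying Assumption 1 and (11), with $\nabla^2_{yy}f$ constant, for which the following holds. For every $B\in[1,\infty]$, every trajectory with $c_k=0$ and $b_k\le B/L$ needs
$$\Omega\Big(\frac\kappa{\sqrt{\min\{B,\sqrt\kappa\}}}\cdot\frac{L\Delta}{\varepsilon^2}\Big)$$
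iterations to reach an $\varepsilon$-stationary point. The feasible sets may be the whole spaces or suitable sufficiently large boxes. In the unconstrained case the bound also holds for the criterion $\|\nabla\Phi(x_k)\|\le\varepsilon$.

*Proof.* By scaling, assume $L=\varepsilon=1$, and take $T=\lfloor\Delta/1825\rfloor$. For large $C$ we have $T\ge24\log\bar N$. Suppose the criterion is met at time $N$. If $N>\bar N$, there is nothing to prove. Otherwise Lemmas 6 and 7, with $\Lambda=4\log\bar N$, give $T\le T/2+7200\mu\sqrt{\bar B}N$. ∎

**Remark 3.** Zero steps are allowed, so the theorem covers any order of descent and ascent steps, including inner ascent loops. Without constraints it also covers simultaneous updates: replace $sP_{k+1}$ by $sP_k$ in (12), and every inequality remains valid. The radius $R_0$ is exponential in $\bar N$. Unlike Theorem 1, this theorem therefore concerns diameter-free guarantees.

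### 3.2 A matching step-size rule

**Assumption 3.** The problem is unconstrained, $H=-\nabla^2_{yy}f$ exists, and $\|H(z)-H(z')\|\le\omega(\|z-z'\|)$ for a nondecreasing $\omega$ with $\omega(0+)=0$.

Let $1\le B\le\sqrt\kappa$, $n=\lceil\sqrt B\rceil$, $\Gamma=2\kappa/B$ and $\beta=200\Gamma$. Using the Chebyshev polynomial $T_n$, define the steps $b^{(j)}$ by
$$\pi(\lambda)=\Big(\frac{T_n(1+2/B-2\lambda)}{T_n(1+2/B)}\Big)^2=\prod_{j=1}^{2n}(1-b^{(j)}\lambda).$$
All roots exceed $1/B$, so $0<b^{(j)}\le B$. A *round* is one descent step of size $1/\beta$ followed by these $2n$ ascent steps. It consists of $2n\le4\sqrt B$ iterations of (1), all but the first having $a_k=0$.

#### 3.2.1 Complexity analysis

Let $q(\lambda)=(1-\pi(\lambda))/\lambda$. Since $T_n(1+2/B)\ge1+2n^2/B\ge3$, we have $0\le\pi\le1/9$ on $[1/B,1]$. On $[0,1/B]$ the polynomial $\pi$ is convex, so $q$ decreases there from
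$$q(0)=4\frac{T_n'(1+2/B)}{T_n(1+2/B)}\le2n\sqrt B\le4B$$
to $q(1/B)\ge B/2$. Hence $M=q(H)^{-1}$ and $P=M-H/2$ satisfy
$$H\preceq M\preceq\Gamma H,\qquad\tfrac1{4B}\mathrm{Id}\preceq M\preceq2\,\mathrm{Id},\qquad\tfrac12M\preceq P\preceq M.\tag{14}$$

From here on, $k$ counts rounds. Let $u_k=x_{k+1}-x_k$, $v_k=y_{k+1}-y_k$, $h_k=\nabla_yf(x_{k+1},y_k)$ and $e_k=h_k-\nabla_yf(z_k)$, so that $\|e_k\|\le\|u_k\|$. Evaluate $H_k,M_k,P_k$ at $(x_{k+1},y_k)$, and define
$$E_k=\beta\|u_k\|^2+\|v_k\|_{P_k}^2-\langle e_k,v_k\rangle,\qquad V_k=f(x_{k+1},y_k)+8\Gamma E_k+40\Gamma\|u_k\|^2.$$
Each ascent step multiplies the norm of $\nabla_yf$ by at most $1+B$. So there is $C_1=C_1(\kappa,B)\ge1$ such that round $k$ stays within $C_1\|\nabla f(z_k)\|$ of $z_k$ and
$$\|\nabla f(z_{k+1})\|\le C_1\|\nabla f(z_k)\|,\qquad V_k\le\Phi(x_k)+C_1\|\nabla f(z_k)\|^2.\tag{15}$$

**Lemma 8.** There is $r=r(\kappa,B,\omega)>0$ such that, if $\|\nabla f(z_{k-1})\|\le r$ and $\|\nabla f(z_k)\|\le r$, then
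$$\Phi(x_{k+1})\le V_k\le V_{k-1}-\frac{\|\nabla f(z_k)\|^2}{4\beta}.$$

*Proof.* We write $o(Z)$ for a quantity bounded by $Z$ times a function of $(r,\kappa,B,\omega)$ that tends to $0$ with $r$. Both rounds and the maximizer of $f(x_{k+1},\cdot)$ lie in a ball whose radius is $r$ times a constant depending on $\kappa$ and $B$. On this ball $H$, $M$ and $P$ vary by $o(1)$. We drop their index and use their values at round $k$.

An ascent step multiplies $\nabla_yf$ by $\mathrm{Id}-b^{(j)}\bar H$, where $\bar H$ is an average of Hessians. Summing the steps gives $v_k=q(H)h_k+o(\|h_k\|)$. Thus $h_k=Mv_k+o(\|v_k\|)$, and likewise for $k-1$. Put
$$w=v_k+v_{k-1},\qquad Q=\|v_k\|_P^2+\|v_{k-1}\|_P^2,\qquad\Sigma=\|u_k\|^2+\|u_{k-1}\|^2.$$
From $h_k-h_{k-1}=e_k-Hv_{k-1}+o(\sqrt Q)$ we get
$$P(v_k-v_{k-1})=e_k-\tfrac12Hw+o(\sqrt Q).\tag{16}$$
Taking the inner product with $w$ gives
$$\|v_k\|_P^2-\|v_{k-1}\|_P^2=\langle e_k,w\rangle-\tfrac12\|w\|_H^2+o(Q).\tag{17}$$

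Let $\phi(x)=f(x,y_k)-f(x,y_{k-1})$, which has a $2$-Lipschitz gradient. The vector $\beta(u_k-u_{k-1})+\nabla\phi(x_k)$ has norm at most $\|u_{k-1}\|$. Taking its inner product with $u_k+u_{k-1}$ gives
$$\beta(\|u_k\|^2-\|u_{k-1}\|^2)\le3\Sigma-\big(\phi(x_{k+1})-\phi(x_{k-1})\big).$$
Taylor expansions in $y$, about $y_k$ and $y_{k-1}$ respectively, give
$$\phi(x_{k+1})-\phi(x_k)=\langle e_k,v_{k-1}\rangle+o(Q),\qquad\phi(x_k)-\phi(x_{k-1})=\langle e_{k-1},v_{k-1}\rangle+o(Q).$$
Adding (17), we obtain
$$E_k-E_{k-1}\le3\Sigma-\tfrac12\|w\|_H^2+o(Q).$$

By (14) and (16), $\|v_k-v_{k-1}\|_P^2\le16B\|u_k\|^2+\|w\|_H^2+o(Q)$. Since $2B\le\Gamma$, the parallelogram law gives $Q\le\Gamma\|w\|_H^2+4\Gamma\|u_k\|^2+o(Q)$. Therefore
$$E_k-E_{k-1}\le5\Sigma-\frac Q{2\Gamma}+o(Q).$$
The ascent steps of round $k-1$ raise $f$ by $\|v_{k-1}\|_P^2+o(Q)$. The next descent step lowers it by at least $(\beta-\frac12)\|u_k\|^2$. For small $r$, it follows that
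$$V_k-V_{k-1}\le-\big(\beta-\tfrac12-80\Gamma\big)\|u_k\|^2-3Q+o(Q)\le-\tfrac\beta2\|u_k\|^2-\|v_k\|_M^2.$$
For small $r$ we also have $\|h_k\|^2\le4\|v_k\|_M^2$. Hence $\|\nabla f(z_k)\|^2\le(\beta^2+2)\|u_k\|^2+8\|v_k\|_M^2$, which proves the upper bound.

For the lower bound, $|\langle e_k,v_k\rangle|\le4B\|u_k\|^2+\frac12\|v_k\|_P^2$ gives $8\Gamma E_k\ge2\Gamma\|v_k\|_M^2$. Taylor expansion and (14) give
$$\Phi(x_{k+1})-f(x_{k+1},y_k)\le\tfrac12\|h_k\|_{H^{-1}}^2+o(\|h_k\|^2)\le\Gamma\|v_k\|_M^2.\qquad∎$$

**Theorem 4.** Suppose Assumptions 1 and 3 and (11) hold with $\mu>0$, and let $B\in[1,\infty]$. There is a rule with $c_k=0$ and $b_k\le B/L$, using only gradient norms and $L,\mu,\Delta,\omega,B$, that for every $\varepsilon>0$ reaches an $\varepsilon$-stationary point within
$$O\Big(\frac\kappa{\sqrt{\min\{B,\sqrt\kappa\}}}\cdot\frac{L\Delta}{\varepsilon^2}\Big)+N_0$$
iterations. The number $N_0$ depends only on $L,\mu,\Delta,\omega,B$.

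*Proof.* Replace $B$ by $\bar B$. Choose $0<r'\le r/C_1$ with $C_1r'^2\le\min\{\Delta,\ r^2/(8\beta C_1^2)\}$. The rule alternates between two kinds of phase.

A *slow phase* runs while $\|\nabla f\|>r'$. It uses ascent steps of size $1$. Its descent step is $\mu/2$ if $\|\nabla_yf\|\le\mu r'/8$, and $0$ otherwise.

Recall that $\nabla\Phi(x)=\nabla_xf(x,y^*(x))$, where $y^*(x)$ is the maximizer, and that $\nabla\Phi$ is $2\kappa$-Lipschitz (Lin et al., 2020). At a nonzero descent step, $g=\nabla_xf$ satisfies $\|g\|\ge7r'/8$ and $\|g-\nabla\Phi\|\le\|g\|/7$. So $\Phi$ drops by at least $\mu\|g\|^2/6\ge\mu r'^2/8$.

A *fast phase* starts at a point $z_0$ with $\|\nabla f(z_0)\|\le r'$ and performs rounds while $\|\nabla f(z_k)\|\le r$. If it performs rounds $0,\dots,j$ with $j\ge1$, then Lemma 8 and (15) give
$$\Phi(x_{j+1})\le\Phi(x_0)+C_1r'^2-\frac1{4\beta}\sum_{k=1}^j\|\nabla f(z_k)\|^2.\tag{18}$$
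If the phase ends at $z_{j+1}$, then $j\ge1$ and $\|\nabla f(z_j)\|>r/C_1$. So a completed fast phase lowers $\Phi$ by at least $\frac1{8\beta}\sum_{k=1}^j\|\nabla f(z_k)\|^2\ge r^2/(8\beta C_1^2)$.

The total decrease of $\Phi$ is at most $\Delta$. The numbers of phases and of nonzero slow descent steps are therefore bounded independently of $\varepsilon$, and each such step has length at most $2\sqrt\Delta$. Every run of slow iterations without descent starts with $\|\nabla_yf\|\le C_1r+2\sqrt\Delta$ and contracts this norm by $1-\mu$ per iteration. Thus the slow phases and the first rounds of the fast phases take at most $N_0$ iterations in total.

Before an $\varepsilon$-stationary point is reached, the completed fast phases contain at most $8\beta\Delta/\varepsilon^2$ other rounds. By (18), the same bound holds for the current phase. Each round takes at most $4\sqrt B$ iterations, and $\beta=400\kappa/B$. ∎

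**Remark 4.** The instance of Theorem 3 satisfies Assumption 3 with $\omega=0$, so the two theorems match as $\varepsilon\to0$. On this class, ascent steps of order $1/L$ give the factor $\kappa$, steps up to $1/\sqrt{L\mu}$ give $\kappa^{3/4}$, and longer steps give no further gain.

## 4 Conclusions

Under the monotonicity assumption of Yang, Zhang and Xu, their rates $\kappa^3\varepsilon^{-2}$ and $\varepsilon^{-4}$ improve to $\kappa\varepsilon^{-2}$ and $\varepsilon^{-3}$ without prior information. No rule can gain more than one further logarithm. Without that assumption, the best leading order for unregularized AGP on unconstrained problems with uniformly continuous dual Hessian is $\kappa^{3/4}\varepsilon^{-2}$, which is still above the optimal $\sqrt\kappa\,\varepsilon^{-2}$.

We have not settled whether the logarithm in Theorem 1 is necessary, or whether the exponent $3/4$ is attainable without Assumption 3 or without knowing the parameters. Nonmonotone ascent steps on sets of moderate diameter also remain open.
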